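# Combinatorial Extrapolation without Overlap for Multi-Output Regression with Any Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for bilinear embedding models under combinatorial distribution shift (CDS) rely on overlap: new values of one feature must be observed together with old values of another. We show that overlap is unnecessary for typical smooth functions, once there are enough outputs or more than two features. The training data come from two environments that share no value of any feature, so they cover only $2$ of the $2^N$ blocks of combinations of $N$ features. The ground truth is a $K$-output Gaussian field of Matérn type, with infinite rank and effective rank $R$, seen through unknown embeddings with bounded covariance shift. When $KR^{N-2}$ exceeds a constant, with high probability every predictor that is accurate on the two training blocks can be converted into one that is accurate on all blocks. One scalar per block remains undetermined, and an intercept in the embeddings removes it. For $N\ge3$, the test error is linear in the training error, even with a single output. For $N=2$, every exponent below one is attained with enough outputs, and the exponent one is not. For two features we also determine the optimal error amplification of each individual function. Three outputs can keep it below an absolute constant under any polynomial spectral decay.

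## 1 Introduction

In multi-output regression (MOR), several responses are predicted from the same features, and data are often collected at separate sites. Suppose two hospitals treat different patient populations with different drugs and record the same panel of outcomes. One would like to know how the patients of one hospital would respond to the drugs of the other. Every patient type and every drug has been observed, but no observation links the two sites.

This is an instance of combinatorial distribution shift. Simchowitz et al. [2] developed its theory for bilinear models, with two distributions for each of two features and training data on three of the four blocks. Wang et al. [1] extended that theory to $K$ outputs through a functional t-SVD. Their aim was to exploit the dependence among outputs. Their guarantees, however, treat the $K$ frequency components separately, so they need the same coverage as a single output. They leave the case of more than two features open. We therefore ask: *can additional outputs, or additional features, make extrapolation possible from data that would otherwise be insufficient?*

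The two-hospital design is a natural test, because it is hopeless for a matrix. The two diagonal blocks can be factorized in unrelated bases, and nothing identifies one basis with the other. The obstruction is that a matrix has many symmetries. A tensor of higher order usually has only trivial ones, so the bases can be matched by requiring both environments to follow the same law. The difficulty is to make this matching stable at infinite rank, where almost all singular values lie below the estimation error.

**Our contributions.**

- We prove a rigidity theorem for Gaussian fields of Matérn type: an approximate symmetry by bounded operators is close to a trivial one (Theorem 2).
- We deduce extrapolation from two disjoint environments to all $2^N$ blocks, for every $N$ (Theorem 4). For $N\ge3$ it holds at the in-distribution rate. For $N=2$ the rate can be made arbitrarily close to that one.
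- For two features, we characterize the optimal error amplification of every ground truth by a single angle. With an intercept, a convex program performs the extrapolation (Theorem 3).
- We show that three outputs can give constant amplification at infinite rank, for every polynomial decay rate (Theorem 1).

**Brief related work.** The guarantees in [1–4] use training blocks that connect old and new feature values. Those in [1, 2] also lose polynomial factors in a truncation rank. Šola et al. [5] extrapolate interactions from data on the coordinate axes by using pre-additive noise. In representation learning, many outputs can identify latent factors [6, 7], but the outputs must be at least as numerous as the latent dimensions. Here $K$ is fixed and the latent dimension is infinite. Finite tensors of small CP rank can be assembled from subtensors [8].

The absence of exact symmetries for generic finite tensors is known [9, 10]. Our two-feature angle is a form of Beigi's maximal correlation [11], and for flat spectra it is the gap of a quantum expander [12–14]. Franks et al. [18] used quantum expansion to analyze tensor covariance estimation. We borrow a moment comparison from [13], and the idea of building expanders from irreducible representations from [16]. To our knowledge, the infinite-rank rigidity results and their consequences for CDS are new.

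**Notations.** We write $\|\cdot\|$ for the Hilbert norm of a vector, tensor or function. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. A *core* is a nonzero element $C$ of $(\ell^2)^{\otimes N}\otimes\mathbb R^K$. Finite rank is included by replacing $\ell^2$ with $\mathbb R^r$. The standard basis is $e_1,e_2,\dots$, and $P\times_iC$ applies the operator $P$ along mode $i$. A scalar also denotes the corresponding multiple of the identity or inclusion. For $N=2$, a core is a tuple of matrices $(C_k)_{k\le K}$, and we write $PC=(PC_k)_k$ and $CQ=(C_kQ)_k$.

## 2 Rigidity of Multi-output Functions

### 2.1 A Symmetry Perspective of Multi-output Regression

Take two features, with outputs $h_k(x,y)=f(x)^\top C_kg(y)$. In the second environment, replace $f$ by $P^\top f$ and $g$ by $Q^{-1}g$. The training responses are unchanged if $PC=CQ$, while the core of an unseen block changes from $C$ to $PC$. Stable extrapolation thus requires every approximate solution of $PC=CQ$ to be nearly scalar.

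**Definition 1** (Amplification factor). *For $N=2$, let $\Gamma(C)$ be the least $\Gamma\in[1,\infty]$ such that*

$$\min_\lambda\|(P-\lambda)C\|\le\Gamma\,\|PC-CQ\|\quad\text{for all bounded }P,Q.$$

Equivalently, $\Gamma=(1-\rho^2)^{-1/2}$, where $\rho$ is the supremum of the cosines between tensors $PC$ and $CQ$ that are orthogonal to $C$. In particular, $\Gamma$ is symmetric in the two features.

The first coordinate will later serve as an intercept. To measure its strength, consider $\|C\|\cdot\inf\{\|w\|:\sum_kC_kw_k=e_1\}$. Let $\beta(C)$ be the larger of this number and its analogue for the transposed matrices.

**Theorem 1** (Three outputs). *Let $N=2$.*

*(I) Suppose that $K=1$ and $C$ has rank at least two, or that $K=2$ and $C$ consists of $r\times r$ matrices, $r\ge2$, with no common left or right null vector. Then $PC=CQ\notin\mathbb RC$ for some $P,Q$, so $\Gamma(C)=\infty$.*

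*(II) If $K\ge3$, almost every $r\times r$ core has $\Gamma(C)<\infty$. There are cores of orthogonal $r\times r$ matrices with $\Gamma(C)\le K/(K-2)+o(1)$ as $r\to\infty$.*

*(III) There is an absolute constant $A_0$ with the following property. For every $\gamma>0$, some core with $K=3$ has $\Gamma(C),\beta(C)\le A_0$, while the $j$-th singular value of each $C_k$ is of order $j^{-(1+\gamma)}$ for all $j\ge1$.*

Appendix A contains the proof. Parts (I) and (II) translate known facts about matrix pencils and quantum expanders. Part (III) reaches the spectral regime of [1, 2], but it uses a special construction. This leaves the main question: *is a typical smooth function rigid, and what happens with more features?*

### 2.2 Rigidity of Typical Smooth Functions

**Definition 2** (Matérn-type core). *Fix $\alpha>N/2$, $c_0\ge1$ and an integer $R\ge1$, called the effective rank. A Matérn-type core has independent entries $C_{j,k}\sim\mathcal N(0,s_j^2/K)$, for $j\in\mathbb N^N$ and $k\le K$, where*

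$$c_0^{-1}\le s_j\,R^{N/2}(1+|j|/R)^{\alpha}\le c_0,\qquad |j|=\max_ij_i.$$

For example, take $K$ independent periodic Matérn fields on $(\mathbb T^D)^N$, with smoothness $\nu>0$ and inverse length scale $L\ge1$. Their spectral density is proportional to $(L^2+\|\xi\|^2)^{-\nu-ND/2}$. Expand them in real Fourier bases ordered by frequency. After normalization, the coefficients form a Matérn-type core with $\alpha=N/2+\nu/D$ and $R=\lceil L^D\rceil$. These fields are a standard random model for the Sobolev functions that motivate [1].

**Theorem 2** (Rigidity). *Let $C$ be a Matérn-type core, and fix $M\ge1$ and $\theta\in(0,1)$. There is $A=A(N,\alpha,c_0,M,\theta)$ such that the applicable statement below holds with probability at least $1-A(KR^{N-2})^{-1/2}$.*

*(I) Let $N\ge3$. For all Hilbert spaces $\mathcal H_i\supseteq\ell^2$ and all $P_i:\ell^2\to\mathcal H_i$ with $\|P_i\|_{\rm op}\le M$, put $\xi=\|(P_1\otimes\cdots\otimes P_N)C-C\|$. There are scalars $\lambda_i$ with $|\lambda_i|\ge1/A$ and*

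$$\|(P_i-\lambda_i)\times_iC\|\le A\xi\quad\text{for all }i.$$

*If $P_ie_1=e_1$, then also $\|(P_i-1)\times_iC\|\le A\sqrt R\,\xi$.*

*(II) Let $N=2$. For all $P,Q$ of operator norm at most $M$, put $\xi=\|PC-CQ\|$. Then $\min_\lambda\|(P-\lambda)C\|\le A\xi^\theta$. If $Pe_1=e_1$, then also $\|(P-1)C\|\le A\sqrt R\,\xi^\theta$.*

*Moreover, for $N=2$ and all $K,R$, we have $\Gamma(C)=\infty$ almost surely.*

The proof is in Appendix B. At resolution $r$, a symmetry has about $Nr^2$ parameters and must satisfy $Kr^N$ equations. The random fluctuations at that resolution have relative size $(Kr^{N-2})^{-1/2}$. For $N\ge3$ they are summable over dyadic resolutions. For $N=2$ all resolutions contribute equally, which causes the small loss in the exponent.

## 3 A Rigidity-based Framework for Multi-output Regression under CDS

### 3.1 Generalized Tensor Completion from Disjoint Environments

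The domain of feature $i$ is split into two known disjoint sets, carrying distributions $\mathcal D_{i,1}$ and $\mathcal D_{i,2}$. We treat these marginals as known. Each $\omega\in\{1,2\}^N$ defines a block $\mathcal D_\omega=\bigotimes_i\mathcal D_{i,\omega_i}$. The two environments are the blocks $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$. Let $h$ be the regression function, let $h_\omega$ be its restriction to block $\omega$, and put $\mathcal R(u;\mathcal D)=\mathbb E_{\mathcal D}\|u-h\|^2$.

**Assumption 1** (Disjoint coverage). *As measures, $\mathcal D_{\mathbf 1},\mathcal D_{\mathbf 2}\le\kappa_{\rm trn}\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_\omega\mathcal D_\omega$.*

**Assumption 2** (Shared multilinear representation). *There are a core $C$ and embeddings $f_i=(f_{i,l})_{l\ge1}$ such that*

$$h_\omega=(F_{1,\omega_1}\otimes\cdots\otimes F_{N,\omega_N})\,C\quad\text{for all }\omega,$$

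*where $F_{i,a}:\ell^2\to L^2(\mathcal D_{i,a})$ maps $v$ to $\sum_lv_lf_{i,l}$.*

**Assumption 3** (Bounded covariance shift). *For a known $\kappa\ge1$ and all $i,a$, we have $\kappa^{-1}I\preceq F_{i,a}^*F_{i,a}\preceq\kappa I$.*

Neither the core nor the embeddings are known. If the covariances in the two environments dominate each other, whitening gives Assumption 3 and moves all spectral decay into the core. The condition is two-sided and concerns embeddings shared by all outputs, so it is stronger than the frequency-wise condition in [1]. Some coupling of this kind is necessary. With unrelated embeddings for each frequency, Theorem 1(I) applies to each frequency separately.

One ambiguity always remains. Multiplying $f_1$ by $\lambda$ and $f_2$ by $1/\lambda$ in the second environment rescales unseen blocks and preserves the training responses. We therefore use the error

$$\operatorname{err}(u,h_\omega)=\min_{\lambda\in\mathbb R}\|\lambda u-h_\omega\|.$$

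We say that the model has an *intercept* if $f_{i,1}\equiv1$ for all $i$. In that case we bound the ordinary error.

As an example, let $h(x)=H(\phi_1(x_1),\dots,\phi_N(x_N))$, where $H$ is a Matérn field and the $\phi_i$ are unknown measurable maps to $\mathbb T^D$. Suppose each $\phi_i(x_i)$ has a density between $1/\kappa$ and $\kappa$ in each environment. Composing the Fourier basis with $\phi_i$ gives Assumptions 2 and 3, with an intercept.

### 3.2 Algorithms for Extrapolation without Overlap

The **Fit-and-Align** procedure has two steps.

1. **Fitting.** Run any regression method on the training data to obtain $\hat h$. Let $\varepsilon>0$ satisfy $\varepsilon^2\ge\kappa_{\rm trn}\mathcal R(\hat h;\mathcal D_{\rm train})$. Then $\hat h_{\mathbf 1}$ and $\hat h_{\mathbf 2}$ have error at most $\varepsilon$, and they serve as the predictions on the training blocks.
2. **Alignment.** Solve the applicable program below to additive accuracy $\varepsilon$. Its solution gives predictions $\tilde h_\omega$ on the other blocks.

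For $N\ge3$, optimize over operators $S_i:L^2(\mathcal D_{i,1})\to L^2(\mathcal D_{i,2})$:

$$\min\ \|(S_1\otimes\cdots\otimes S_N)\hat h_{\mathbf 1}-\hat h_{\mathbf 2}\|\quad\text{s.t.}\quad\|S_i\|_{\rm op}\le\kappa.\tag{1}$$

With an intercept, add the constraints $S_i1=1$. To obtain $\tilde h_\omega$, apply $S_i$ to $\hat h_{\mathbf 1}$ along every mode with $\omega_i=2$.

For $N=2$, regard each block as a tuple of integral operators and solve

$$\min\ \|S\hat h_{11}-\hat h_{22}T\|\quad\text{s.t.}\quad\|S\|_{\rm op},\|T\|_{\rm op}\le\kappa,\quad\|S\hat h_{11}\|\ge\frac{\|\hat h_{11}\|}{2\kappa}.\tag{2}$$

Set $\tilde h_{21}=S\hat h_{11}$, or zero if the program is infeasible. Exchanging the features gives $\tilde h_{12}$. With an intercept, replace the last constraint by $S1=1$. Program (2) is then convex. If $\hat h$ has finite rank, compressing $S$ and $T$ to the spans of its factors and the constants gives a finite semidefinite program.

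**Theorem 3** (Optimal error transfer for two features). *Let $N=2$, and let $C$ be any core.*

*(I) Under Assumptions 1–3, Fit-and-Align satisfies $\operatorname{err}(\tilde h_\omega,h_\omega)\le\operatorname{poly}(\kappa)\,\Gamma(C)\,\varepsilon$ on every block. With an intercept, its convex version satisfies*

$$\|\tilde h_\omega-h_\omega\|\le\operatorname{poly}(\kappa)\,\Gamma(C)\,(1+\beta(C))\,\varepsilon.$$

*(II) Let $1\le\Gamma'<\Gamma(C)$. For all small $\varepsilon>0$, there are ground truths $h,h'$ with core $C$, satisfying Assumptions 2 and 3 with $\kappa=2$, whose training blocks differ by at most $\varepsilon$ and for which every $u$ satisfies*

$$\max\{\operatorname{err}(u,h_{21}),\operatorname{err}(u,h'_{21})\}\ge\Gamma'\varepsilon/6.$$

Thus $\Gamma(C)$ is the price of having no overlap, up to powers of $\kappa$. For the three-output cores of Theorem 1(III), with an intercept, a convex program attains the in-distribution rate. Our main result covers typical functions of any number of features.

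**Theorem 4** (Extrapolation from disjoint environments). *Let $C$ be a Matérn-type core. Put $\theta=1$ if $N\ge3$, and fix any $\theta\in(0,1)$ if $N=2$. There is $A=A(N,\alpha,c_0,\kappa,\theta)$ such that the following holds with probability at least*

$$1-A\,(KR^{N-2})^{-1/2}.$$

*Simultaneously for all distributions and embeddings satisfying Assumptions 1–3, and all first-step predictors with $\varepsilon\le1$, Fit-and-Align satisfies*

$$\operatorname{err}(\tilde h_\omega,h_\omega)\le A\,\varepsilon^\theta\quad\text{for all }\omega\in\{1,2\}^N.$$

*With an intercept, it satisfies*

$$\mathcal R(\tilde h;\mathcal D_{\rm test})\le A\,R\,\kappa_{\rm tst}\,\varepsilon^{2\theta}.$$

*For $N=2$ and $\kappa\ge2$, almost surely no procedure satisfies the first bound with $\theta=1$ and a finite constant.*

Both theorems are proved in Appendix C. Any training guarantee now becomes a test guarantee. Suppose the model has an intercept and the first step has excess risk $\Delta_n$ from $n$ samples. Then the test risk is $O(\Delta_n)$ for $N\ge3$ and $O(\Delta_n^\theta)$ for $N=2$. For $N\ge3$, a single output suffices once the effective rank exceeds a constant. Additional features therefore reduce the need for both coverage and outputs.

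## 4 Extensions, Conclusion and Limitation

**Extension to more environments.** With $m$ disjoint environments and $N\ge3$, align each environment to the first by (1). For $N=2$, apply (2) to each pair. Theorem 2 is uniform over the operators, so the proof of Theorem 4 gives the same blockwise bounds on all $m^N$ blocks.

**Conclusion.** Dependence among outputs, or among three or more features, can replace overlap in the training data. For typical smooth functions this costs only a constant factor when $N\ge3$. When $N=2$, enough outputs make the loss in the exponent arbitrarily small.

**Limitation.** Theorem 4 concerns random cores, and its probability bound is informative only when $KR^{N-2}$ is large. We have not proved that three outputs suffice for two-feature Matérn fields. The marginals are assumed known, and the lower bounds concern models that need not have an intercept. We give no efficient algorithm for (1). Its noiseless finite form is a search version of tensor isomorphism [19]. The results are theoretical, and we report no experiments.

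# Supplementary Materials

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C analyzes Fit-and-Align.

## A Proof of the Three-Output Theorem

### A.1 Parts (I) and (II)

For $K=1$, let $P$ and $Q$ project onto a top pair of left and right singular vectors. Then $PC=CQ$ has rank one, so it is not a multiple of $C$.

Let $K=2$. If $C_1$ is invertible, the solutions of $PC=CQ$ correspond to the commutant of $C_2C_1^{-1}$, which has dimension at least $r$. Kernel dimension is upper semicontinuous, so this lower bound holds for every square pair. The null-vector condition makes $P\mapsto PC$ and $Q\mapsto CQ$ injective. Hence any solution outside $\mathbb R(I,I)$ has $PC\notin\mathbb RC$.

For $K\ge3$, let the first three matrices be the identity, a diagonal matrix with distinct entries, and the all-ones matrix. The only solutions are then scalar. This is a maximal-rank condition on a linear map depending linearly on $C$, so it holds almost everywhere. In finite dimensions it implies $\Gamma<\infty$.

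Finally, let $C_k$ be independent uniform permutation matrices of size $r+1$, restricted to vectors with sum zero. Then $\rho$ is the norm of $X\mapsto K^{-1}\sum_kC_kXC_k^\top$ on traceless matrices. By [14, Theorem 5], tensor squares of random permutations converge strongly in probability to free Haar unitaries, on the complement of the identity and all-ones matrices. A sum of $K$ free Haar unitaries has norm $2\sqrt{K-1}$ [15]. Thus $\rho\le2\sqrt{K-1}/K+o(1)$ in probability, which gives the claim. ∎

### A.2 Part (III)

Implicit constants here are absolute.

**Step 1: An expander at every scale.** Let $V_0=\mathbb Re_1$ be the trivial representation of $\mathrm{SL}_3(\mathbb Z)$. For $m\ge1$, choose a prime $q_m\in(2^m,2^{m+1})$. Let $V_m$ consist of the mean-zero real functions on the projective plane over $\mathbb F_{q_m}$. The group acts doubly transitively on this plane, so $V_m$ is irreducible with scalar commutant. The dimensions $n_m\asymp4^m$ are distinct.

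The group is generated by an elementary matrix and a cyclic permutation matrix. Let $O_2,O_3$ be their actions on $\bigoplus_mV_m\cong\ell^2$, and put $O_1=I$. On pairs of Hilbert–Schmidt operators, define

$$L_0(X,Y)=(XO_k-O_kY)_{k\le3}.$$

Its kernel is $\mathcal Z=\{(X,X):X=\bigoplus_mx_mI\}$.

By property (T) [17], in any orthogonal representation of this group, the distance of a vector from the invariant vectors is at most a constant times its largest displacement by the two generators. Apply this to conjugation on Hilbert–Schmidt operators, and use the component $k=1$ to control $X-Y$. This gives

$$\|L_0v\|\gtrsim\operatorname{dist}(v,\mathcal Z).\tag{3}$$

**Step 2: Coupling the scales.** The map $L_0$ acts block by block. In $\operatorname{Hom}(V_m,V_{m+1})^3$, the orthogonal complement of its range has dimension at least $n_mn_{m+1}$. A standard Gaussian element $G$ of this complement has $\mathbb E\|G\|^2\ge n_mn_{m+1}$. It is a conditional expectation of a standard Gaussian triple, so $\mathbb E\max_k\|G_k\|_{\rm op}^2\lesssim n_{m+1}$. The complement therefore contains a triple $J^m$ with $\max_k\|J^m_k\|_{\rm op}=1$ and $\|J^m\|^2\gtrsim4^m$.

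Let $J_k$ be the block shift with blocks $J_k^m$. Put $\vartheta=4^{-(1+\gamma)}\le1/4$ and $D=\bigoplus_m\vartheta^mI$. For $\tau\in(0,1/2]$, define

$$C_k=D(O_k+\tau J_k)=(O_k+\tau\vartheta J_k)D.$$

The singular values of $C_k$ are within a factor of two of those of $D$, so they have the required order. Also $\|C\|\lesssim1$. Since $De_1=e_1$, the equations $C_1w=e_1$ and $C_1^*w=e_1$ have solutions of norm at most two. Hence $\beta(C)\lesssim1$.

**Step 3: The gap.** Put $L_1(X,Y)=(XJ_k-\vartheta J_kY)_k$. For any $\lambda$, the pair $v=((P-\lambda)D,D(Q-\lambda))$ satisfies

$$PC-CQ=L_0v+\tau L_1v.$$

Write $v=z+w$ with $z\in\mathcal Z$ and $w\perp\mathcal Z$. Choose $\lambda$ so that the coefficient $x_0$ of $z$ vanishes. The blocks of $L_1z$ are $(x_{m+1}-\vartheta x_m)J^m$, so $L_1z$ is orthogonal to the range of $L_0$. With $y_m=2^mx_m$ and $y_0=0$,

$$\|L_1z\|\gtrsim\|(y_{m+1}/2-\vartheta y_m)_m\|\ge\|y\|/4\gtrsim\|z\|.$$

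Let $\xi=\|PC-CQ\|$. By (3), $\|w\|\lesssim\xi+\tau\|v\|$. Projecting orthogonally to the range of $L_0$ gives $\|z\|\lesssim\xi/\tau+\|w\|$. Hence $\|v\|\lesssim\xi/\tau+\tau\|v\|$. Taking $\tau$ to be a small absolute constant gives $\|(P-\lambda)C\|\lesssim\|v\|\lesssim\xi$. ∎

## B Proof of the Rigidity Theorem

### B.1 Preliminaries

Implicit constants depend only on $N,\alpha,c_0,M,\theta$.

Put $r_m=2^mR$ for $m\ge0$, and $r_{-1}=0$. Let $\Pi_m$ project onto the first $r_m$ coordinates, and put $\Theta_m=\Pi_m-\Pi_{m-1}$. On the *shell* $r_{m-1}<|j|\le r_m$ we have $s_j\asymp\sigma_m$, where

$$\sigma_m=R^{-N/2}2^{-\alpha m},\qquad p_m=\sigma_m^2r_m^N=2^{-(2\alpha-N)m},\qquad d_m=p_m/r_m.$$

For a bounded operator $E$ with domain $\ell^2$, define the weighted norm

$$\|E\|_w^2=\sum_md_m\|E\Pi_m\|_F^2\asymp\sum_md_m\|E\Theta_m\|_F^2.$$

The definitions give

$$\|I\|_w\asymp1,\qquad\|Ee_1\|\le\sqrt R\,\|E\|_w,\qquad\sum_js_j^2\|Ee_{j_i}\|^2\lesssim\|E\|_w^2.\tag{4}$$

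Since $p_m$ decreases geometrically, Young's convolution inequality gives the Hardy inequality

$$\sum_mp_m\Big(\sum_{l\le m}|x_l|\Big)^2\lesssim\sum_mp_mx_m^2.\tag{5}$$

For $Z=Z_1\otimes\cdots\otimes Z_N$ with bounded factors on $\ell^2$, put

$$\Delta(Z)=\langle C,ZC\rangle-\sum_js_j^2Z_{jj}.$$

Let $\Xi$ be the least number for which the following inequalities always hold:

$$|\Delta(Z)|\le\Xi\,\|E\|_w^2\quad\text{if one factor is }E^*E\text{ and the others are }I,\tag{6}$$

$$|\Delta(Z)|\le\Xi\,\|Z_i^*\|_w\|Z_l\|_w\prod_{t\ne i,l}\|Z_t\|_{\rm op}\quad\text{for }i\ne l.\tag{7}$$

Truncation reduces these conditions to finite matrices, so $\Xi$ is measurable.

We use Gaussian concentration and the following standard facts [20]. The unit ball of an $n$-dimensional normed space has a $1/2$-net of size at most $5^n$. The injective norm $\|G\|_{\rm inj}$ of a tensor is its largest inner product with a product of unit vectors. For a standard Gaussian tensor of fixed order, $\mathbb E\|G\|_{\rm inj}^2$ is at most a constant times the sum of its side lengths.

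**Lemma B.1** (Decoupling). *Let $C'$ be an independent copy of $C$. Over any family of operators $Z$,*

$$\mathbb E\sup_Z|\Delta(Z)|\le2\,\mathbb E\sup_Z|\langle C,ZC'\rangle|.$$

*An expectation of the form on the right does not decrease when entry variances of $C$ or $C'$ are increased.*

*Proof.* By Jensen's inequality, the left side is at most $\mathbb E\sup|\langle C,ZC\rangle-\langle C',ZC'\rangle|$. This difference equals $\langle U,ZV\rangle+\langle V,ZU\rangle$, where $U,V=(C\pm C')/\sqrt2$ are independent copies of $C$. For the last claim, add independent Gaussian entries and apply Jensen's inequality again. ∎

**Lemma B.2** (Moment comparison, after [13]). *Let $X_t$ be independent standard Gaussian matrices and $B_t$ deterministic matrices, all with side lengths at most $r$. Put $W^2=\sum_t\|B_t\|_{\rm op}^2$. If $Y=\sum_tX_t\otimes B_t$ or $Y=\sum_tX_tB_t$, then*

$$(\mathbb E\|Y\|_{\rm op}^{4r})^{1/(4r)}\lesssim\sqrt r\,W.$$

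*Proof.* For a single standard Gaussian matrix $X$, concentration gives $(\mathbb E\|X\|_{\rm op}^{4r})^{1/(4r)}\lesssim\sqrt r$.

In the first case, expand $\mathbb E\operatorname{tr}(YY^\top)^{2r}$. Each expected trace of Gaussian factors is nonnegative. Each trace of deterministic factors is at most $r$ times the product of their norms. Since $\sum_t\|B_t\|_{\rm op}X_t$ has the law of $WX$, the expansion is at most $r^2W^{4r}\mathbb E\|X\|_{\rm op}^{4r}$.

In the second case, rotation invariance shows that $Y$ has the law of $X(\sum_tB_t^\top B_t)^{1/2}$, and the last factor has norm at most $W$. ∎

### B.2 Three or More Features

We first prove rigidity for the averaged residual

$$\mathcal E(P)=\sum_js_j^2\Big\|\bigotimes_iP_ie_{j_i}-\bigotimes_ie_{j_i}\Big\|^2.$$

**Lemma B.3.** *If $\|P_i\|_{\rm op}\le M$ for all $i$, there are scalars with $\prod_i\lambda_i=1$, $|\lambda_i|\asymp1$ and $\sum_i\|P_i-\lambda_i\|_w^2\lesssim\mathcal E(P)$.*

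*Proof.* Put $\delta_m=r_m^{-N/2}\|\bigotimes_i(P_i\Pi_m)-\Pi_m^{\otimes N}\|_F$. Summing a geometric series gives $\sum_mp_m\delta_m^2\lesssim\mathcal E(P)$. Define

$$a_{i,m}=\frac{\langle P_i\Pi_m,\Pi_m\rangle_F}{r_m},\qquad b_{i,m}=\frac{\|(P_i-a_{i,m})\Pi_m\|_F}{\sqrt{r_m}}.$$

Both have magnitude at most $M$. Decompose each factor $P_i\Pi_m$ into its component along $\Pi_m$ and the orthogonal remainder. This gives

$$\delta_m^2\ge\Big(\prod_ia_{i,m}-1\Big)^2+\sum_ib_{i,m}^2\prod_{l\ne i}a_{l,m}^2.$$

If $\delta_m\le1/2$, then $|\prod_{l\ne i}a_{l,m}|\ge1/(2M)$, so $b_{i,m}\le2M\delta_m$. The same bound is trivial if $\delta_m>1/2$.

Restricting $P_i-a_{i,m+1}$ to the first $r_m$ coordinates gives $|a_{i,m}-a_{i,m+1}|\le\sqrt2\,b_{i,m+1}$. By (5),

$$\|P_i-a_{i,0}\|_w^2=\sum_mp_m\big(b_{i,m}^2+|a_{i,m}-a_{i,0}|^2\big)\lesssim\mathcal E(P).$$

If $\delta_0\le1/2$, take $\lambda_1=a_{1,0}/\prod_la_{l,0}$ and $\lambda_i=a_{i,0}$ for $i\ge2$. Then $|\lambda_1-a_{1,0}|\le2M\delta_0$. These scalars have product one and magnitude at most $2M$, so their magnitudes are also bounded below. If $\delta_0>1/2$, then $\mathcal E(P)\gtrsim1$, and we take every $\lambda_i=1$. ∎

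The next lemma controls the interaction of two resolutions. It allows two factors to be measured in Frobenius norm, which will make the fluctuation quadratic in the distance from a trivial symmetry.

**Lemma B.4.** *Let $N\ge3$ and $r\ge r'$. Let $G\in(\mathbb R^r)^{\otimes N}\otimes\mathbb R^K$ and $G'\in(\mathbb R^{r'})^{\otimes N}\otimes\mathbb R^K$ be independent standard Gaussian tensors. Then*

$$\mathbb E\sup|\langle G,(Z_1\otimes\cdots\otimes Z_N)G'\rangle|\lesssim\sqrt{Kr\,(r')^{N-1}}$$

*for each of the following families of $r\times r'$ matrices:*

*(a) $Z_1=uv^\top$ with $\|u\|,\|v\|\le1$, and the other factors are coordinate inclusions;*

*(b) $\|Z_1\|_F,\|Z_2\|_F\le1$, and $\|Z_l\|_{\rm op}\le1$ for $l\ge3$.*

*Proof.* In (a), the supremum is $\|XY^\top\|_{\rm op}$ for independent standard Gaussian matrices of sizes $r\times L$ and $r'\times L$, where $L=K(r')^{N-1}\ge r'$. Conditioning on $Y$ bounds its expectation by a constant times $\sqrt r\,\mathbb E\|Y\|_{\rm op}\lesssim\sqrt{rL}$.

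For (b), condition on $G'$ and put

$$W^2=(r')^{N-2}\sum_k\|G'_k\|_{\rm inj}^2,\qquad V=\sup_{\|u\|=\|v\|=1}\|G'(u,v,\cdot)\|,$$

where $G'(u,v,\cdot)$ contracts the first two modes. The injective norm estimate gives $\mathbb EW\lesssim\sqrt{K(r')^{N-1}}$. Viewing $G'$ as a three-way tensor and using $N\ge3$, it also gives $\mathbb EV\lesssim\sqrt{K(r')^{N-2}}$.

Fix $Z_3,\dots,Z_N$, and let $\varphi(G)$ be the supremum over $Z_1,Z_2$. Expanding the fixed factors in their singular vectors gives

$$\varphi(G)=\Big\|\sum_{t=1}^{K(r')^{N-2}}X_t\otimes B_t\Big\|_{\rm op}.$$

Here the $X_t$ are independent standard Gaussian $r\times r$ matrices. Each $B_t$ is a contraction of some $G'_k$ with unit vectors in modes $3,\dots,N$, multiplied by a number in $[0,1]$. Hence $\sum_t\|B_t\|_{\rm op}^2\le W^2$, and Lemma B.2 gives $\mathbb E_G\varphi\lesssim\sqrt r\,W$.

Summing over the rows of $Z_1$ and $Z_2$ shows that $\|(\bigotimes_lZ_l)G'\|\le V$. Thus $\varphi$ is $V$-Lipschitz in $G$. It is also a seminorm in each of $Z_3,\dots,Z_N$. At the cost of a factor $2^{N-2}$, we may therefore restrict these factors to a net of size at most $5^{Nrr'}$. Gaussian concentration bounds the conditional expected supremum by a constant times

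$$\sqrt r\,W+\sqrt{rr'}\,V.$$

Taking expectations over $G'$ proves the claim. ∎

**Lemma B.5.** *For $N\ge3$, $\mathbb E\Xi\lesssim(KR^{N-2})^{-1/2}$.*

*Proof.* Decouple by Lemma B.1, split both tensors into shells, and bound the supremum by the sum of the suprema over pairs of shells. For a pair $m,m'$, increasing variances replaces the two pieces by standard Gaussian cubes, scaled by $O(\sigma_m/\sqrt K)$ and $O(\sigma_{m'}/\sqrt K)$.

For (6), summing over the rows of $E$ reduces the claim to $E=u^\top$. In that case $\|\Pi_mu\|\le d_m^{-1/2}\|E\|_w$, and Lemma B.4(a) applies. For (7), use Lemma B.4(b) with

$$\|\Pi_mZ_i\Pi_{m'}\|_F\le d_m^{-1/2}\|Z_i^*\|_w,\qquad\|\Pi_mZ_l\Pi_{m'}\|_F\le d_{m'}^{-1/2}\|Z_l\|_w.$$

If $m<m'$, first exchange the tensors and take adjoints.

Write $r=\max(r_m,r_{m'})$ and $r'=\min(r_m,r_{m'})$. Since $d_m=\sigma_m^2r_m^{N-1}$, this pair of shells contributes at most a constant times

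$$\frac{\sigma_m\sigma_{m'}}{K\sqrt{d_md_{m'}}}\sqrt{Kr\,(r')^{N-1}}=(Kr^{N-2})^{-1/2}.$$

There are $2m+1$ pairs with $r=2^mR$. For $N\ge3$, the resulting series is $O((KR^{N-2})^{-1/2})$. ∎

**Proof of Theorem 2(I).** Take $\lambda_i$ from Lemma B.3 and put $E_i=P_i/\lambda_i-1$. Then $\|E_i\|_{\rm op}\lesssim1$, and

$$\bigotimes_iP_i-1=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}E_J,$$

where $E_J$ applies $E_i$ along the modes in $J$ and the inclusion elsewhere. Consequently,

$$\xi^2=\mathcal E(P)+\sum_{J,J'\ne\emptyset}\Delta(E_J^*E_{J'}).$$

If $J=J'=\{i\}$, apply (6). Otherwise, choose distinct $i\in J$ and $l\in J'$. The factors of $Z=E_J^*E_{J'}$ satisfy $\|Z_i^*\|_w\lesssim\|E_i\|_w$ and $\|Z_l\|_w\lesssim\|E_l\|_w$, so we may apply (7). Together with Lemma B.3, this gives constants $c_1,c_2>0$ with

$$\xi^2\ge(c_1-c_2\Xi)\sum_i\|E_i\|_w^2.$$

By Lemma B.5 and Markov's inequality, $\Xi\le\min\{1,c_1/(2c_2)\}$ with the required probability. This event does not depend on the $P_i$. On it, $\|P_i-\lambda_i\|_w\lesssim\xi$. Moreover, (4) and (6) give $\|E\times_iC\|\lesssim\|E\|_w$ for every $E$, which proves the first assertion.

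If $P_ie_1=e_1$, then (4) gives $|1-\lambda_i|\lesssim\sqrt R\,\xi$. Since $\|C\|\lesssim\|I\|_w\lesssim1$, the second assertion follows. ∎

### B.3 Two Features

The series in Lemma B.5 diverges for $N=2$. We reweight the core to weaken the interaction of distant resolutions, and then remove the weights by truncation.

Choose $\eta\in(0,(\alpha-1)/4)$ so that $\theta=1-2\eta/(\alpha-1-2\eta)$. Put $\Lambda=\sum_m2^{\eta m}\Theta_m$ and $\tilde C=\Lambda C\Lambda$. In this subsection, $\sigma_m,p_m,d_m$ and $\|\cdot\|_w$ are defined with $\alpha-2\eta$ in place of $\alpha$, and $\Delta,\Xi$ refer to $\tilde C$. The entries of $\Theta_m\tilde C\Theta_n$ have standard deviation of order $\sigma_{mn}/\sqrt K$, where

$$\sigma_{mn}=\sigma_{m\vee n}2^{-\eta|m-n|},\qquad\sigma_{mn}\sqrt{r_{m\vee n}}\le2^{-\eta|m-n|}\sqrt{\min(d_m,d_n)}.\tag{8}$$

In particular, $\tilde C$ is almost surely square summable, and (4) holds for its variances.

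**Lemma B.6.** *For $\tilde C$, we have $\mathbb E\Xi\lesssim K^{-1/2}$.*

*Proof.* By Lemma B.1, it suffices to treat two independent tensors $U,U'$ with blocks $\sigma_{mn}G^{mn}/\sqrt K$ and $\sigma_{mn}G'^{mn}/\sqrt K$. Here each $G^{mn}$ and $G'^{mn}$ is a $K$-tuple of standard Gaussian matrices. Call $r_{m\vee n}$ the size of such a block.

For a block $G$ of size $r$ and a block $G'$ of size $r'$, consider the operator norms of

$$\sum_kG_k\otimes G'_k,\qquad\sum_kG_k(G'_k)^\top,\qquad\sum_kG_k^\top G'_k,$$

whenever the products are defined. Let $\Xi_0$ be the supremum of these norms divided by $\sqrt{Krr'}$, over all pairs of blocks. We claim that $\mathbb E\Xi_0\lesssim1$.

Condition on the smaller block, say $G'$. By Lemma B.2, each norm divided by $\sqrt r\,(\sum_k\|G'_k\|_{\rm op}^2)^{1/2}$ exceeds $c\tau$ with probability at most $\tau^{-4r}$. There are $O((m+1)^4)$ pairs whose larger size is $r_m\ge2^m$. A union bound for $\tau\ge2$ shows that the supremum of these ratios has bounded second moment. The same argument applies, for each $k$, to the supremum of $\|G_k\|_{\rm op}/\sqrt r$ over the blocks of either tensor. Averaging over $k$ and applying Cauchy–Schwarz proves the claim.

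For bounded $E,E'$, put

$$x_{m'm}=\sqrt{d_m}\,\|\Theta_{m'}E\Theta_m\|_F,\qquad y_{nn'}=\sqrt{d_{n'}}\,\|\Theta_nE'\Theta_{n'}\|_F.$$

Expanding into blocks and using (8) gives

$$|\langle EU,U'E'^*\rangle|\le\frac{\Xi_0}{\sqrt K}\sum_{m,n,m',n'}2^{-\eta|m-n|-\eta|m'-n'|}x_{m'm}y_{nn'}\lesssim\frac{\Xi_0}{\sqrt K}\|E\|_w\|E'\|_w.$$

The last step is Young's inequality on $\mathbb Z^2$. Similarly, with $x_m=\sqrt{d_m}\|E\Theta_m\|_F$,

$$|\langle EU,EU'\rangle|\le\frac{\Xi_0}{\sqrt K}\sum_{m,m',n}2^{-\eta|m-n|-\eta|m'-n|}x_mx_{m'}\lesssim\frac{\Xi_0}{\sqrt K}\|E\|_w^2.$$

These estimates and their transposes are the decoupled forms of (7) and (6). ∎

**Lemma B.7.** *With probability at least $1-O(K^{-1/2})$, all bounded $E,P,Q$ satisfy*

$$\|E\tilde C\|+\|\tilde CE^*\|\lesssim\|E\|_w,\qquad\min_\lambda\|P-\lambda\|_w\lesssim\|P\tilde C-\tilde CQ\|.\tag{9}$$

*Proof.* Write $P\Theta_m=a_m\Theta_m+X_m$ with $X_m\perp\Theta_m$, and put $b_m=\|X_m\|_F/\|\Theta_m\|_F$. Define $a'_m,b'_m$ in the same way from $Q^*$. Orthogonality gives

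$$\frac{\|P\Theta_m\otimes\Theta_n-\Theta_m\otimes Q^*\Theta_n\|_F^2}{\|\Theta_m\|_F^2\|\Theta_n\|_F^2}=(a_m-a'_n)^2+b_m^2+(b'_n)^2.$$

Let $\mathcal E(P,Q)$ be the mean of $\|P\tilde C-\tilde CQ\|^2$ with $P,Q$ held fixed. Keep only the contributions of the blocks $(m,m)$ and $(m+1,m)$, and then apply (5):

$$\begin{aligned}\mathcal E(P,Q)&\gtrsim\sum_mp_m\big[b_m^2+(b'_m)^2+(a_m-a'_m)^2+(a_{m+1}-a'_m)^2\big]\\&\gtrsim\|P-a_0\|_w^2+\|Q^*-a_0\|_w^2.\end{aligned}$$

Subtracting $a_0$ from both operators does not change the residual. By (6) and (7), the squared residual therefore differs from $\mathcal E(P,Q)$ by at most

$$\Xi\,(\|P-a_0\|_w+\|Q^*-a_0\|_w)^2.$$

The second bound in (9) follows when $\Xi$ is below a small constant, and the first then follows from (4) and (6). Lemma B.6 and Markov's inequality give the probability. ∎

**Proof of Theorem 2(II).** Work on the event (9). Fix $m$, and put $\Pi=\Pi_m$ and $t_m=2^{-(\alpha-1-2\eta)m}$. Taking $E=I$ and $E=I-\Pi$ in (9) gives

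$$\|C\|\lesssim1,\qquad\|C-\Pi C\Pi\|\le\|\tilde C-\Pi\tilde C\Pi\|\lesssim t_m.$$

Define $\tilde P=\Lambda\Pi P\Pi\Lambda^{-1}$ and $\tilde Q=\Lambda^{-1}\Pi Q\Pi\Lambda$. Their norms are at most $M2^{\eta m}$, and

$$\tilde P(\Pi\tilde C\Pi)-(\Pi\tilde C\Pi)\tilde Q=\Lambda\Pi\big[P(\Pi C\Pi)-(\Pi C\Pi)Q\big]\Pi\Lambda.$$

It follows that

$$\|\tilde P\tilde C-\tilde C\tilde Q\|\lesssim\zeta:=2^{2\eta m}(\xi+t_m).$$

By (9), some $\lambda$ satisfies $\|\tilde P-\lambda\|_w\lesssim\zeta$ and $\|(\tilde P-\lambda)\tilde C\|\lesssim\zeta$. Multiplying on both sides by the contraction $\Lambda^{-1}$ gives $\|(\Pi P\Pi-\lambda)C\|\lesssim\zeta$. The remaining part is

$$(P-\Pi P\Pi)C=(I-\Pi)(PC-CQ)+(I-\Pi)CQ+\Pi P(I-\Pi)C,$$

which has norm $O(\xi+t_m)$. Thus $\|(P-\lambda)C\|\lesssim\zeta$. If $Pe_1=e_1$, then $\tilde Pe_1=e_1$, so $|1-\lambda|\lesssim\sqrt R\,\zeta$ by (4). In that case $\|(P-1)C\|\lesssim\sqrt R\,\zeta$.

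For $0<\xi\le1$, choose the least $m$ with $t_m\le\xi$. Then $\zeta\lesssim\xi^\theta$. For $\xi=0$, let $m\to\infty$ and use $4\eta<\alpha-1$. For $\xi>1$, the claims follow from $\|C\|\lesssim1$. ∎

### B.4 The Exponent One Fails for Two Features

Let $c_n\in\ell^2\otimes\mathbb R^K$ be the $n$-th row of $C$, and put $e=e_1\otimes e_1$. Definition 2 gives $\mathbb E\|c_n\|^2\lesssim(R+n)s_{(n,1)}^2$. By Cauchy–Schwarz,

$$\mathbb E\frac{\langle e,c_n\rangle^2}{\|c_n\|^2}\ge\frac{(\mathbb E|\langle e,c_n\rangle|)^2}{\mathbb E\|c_n\|^2}\gtrsim\frac1{K(R+n)}.$$

Let $v_n$ be the component of $e$ orthogonal to $c_1,\dots,c_n$, and put $q_n=\|v_n\|^2=\langle v_n,e\rangle$. Then

$$q_{n+1}\le q_n-\frac{\langle v_n,c_{n+1}\rangle^2}{\|c_{n+1}\|^2}.$$

The row $c_{n+1}$ is independent of $v_n$, and its coordinates have independent symmetric signs. Cross terms therefore vanish in expectation. Keeping only the coordinate $e$ gives

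$$\mathbb Eq_n-\mathbb Eq_{n+1}\gtrsim\frac{\mathbb Eq_n^2}{K(R+n+1)}.$$

The harmonic series diverges and $q_n$ decreases, so $q_n\to0$ almost surely. Thus $e$ lies in the closed span of the rows, and $e_1\otimes e_1\otimes e_1$ is a limit of tensors $PC$. By symmetry, it is also a limit of tensors $CQ$. It is almost surely not a multiple of $C$, so $\Gamma(C)=\infty$. ∎

## C Analysis of the Proposed Algorithms

Let $F^+$ denote the pseudoinverse. By Assumption 3, $F_{i,a}^+F_{i,a}=I$, and both $F_{i,a}$ and $F_{i,a}^+$ have norm at most $\sqrt\kappa$.

### C.1 Proof of Theorem 3

Write $F_a=F_{1,a}$ and $G_a=F_{2,a}$, so that $h_{ab}=F_aCG_b^*$.

**Upper bound.** The operators $S^\circ=F_2F_1^+$ and $T^\circ=(G_1G_2^+)^*$ have norm at most $\kappa$ and satisfy $S^\circ h_{11}=h_{21}=h_{22}T^\circ$. With an intercept, $S^\circ1=1$, so they are feasible.

Without an intercept, we may assume $\|\hat h_{11}\|\ge4\kappa^2\varepsilon$. Otherwise $\|h_{21}\|\le5\kappa^3\varepsilon$, and every prediction has the claimed error. Under this assumption the pair is again feasible, because

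$$\|S^\circ\hat h_{11}\|\ge\|h_{11}\|/\kappa-\kappa\varepsilon\ge\|\hat h_{11}\|/(2\kappa).$$

The objective at this pair is at most $2\kappa\varepsilon$. Hence the computed pair satisfies $\|Z\|\le5\kappa\varepsilon$, where $Z=Sh_{11}-h_{22}T$. Put

$$P=F_2^+SF_1,\qquad Q=G_2^*T(G_1^+)^*.$$

Their norms are at most $\kappa^2$, and

$$\|PC-CQ\|=\|F_2^+Z(G_1^+)^*\|\le5\kappa^2\varepsilon.\tag{10}$$

The orthogonal projection $I-F_2F_2^+$ annihilates $h_{22}$. Therefore $Sh_{11}=F_2PCG_1^*+(I-F_2F_2^+)Z$, and every $\lambda$ satisfies

$$\|\tilde h_{21}-\lambda h_{21}\|\le6\kappa\varepsilon+\kappa\|(P-\lambda)C\|.\tag{11}$$

Without an intercept, the last constraint in (2) gives $\|h_{21}\|\le4\kappa^2\|\tilde h_{21}\|$. Hence

$$\operatorname{err}(\tilde h_{21},h_{21})=\frac{\|h_{21}\|}{\|\tilde h_{21}\|}\min_\lambda\|\tilde h_{21}-\lambda h_{21}\|\le4\kappa^2\min_\lambda\|\tilde h_{21}-\lambda h_{21}\|.\tag{12}$$

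Combining (10)–(12) with Definition 1 proves the first bound.

With an intercept, $Pe_1=e_1$. If $\sum_kC_kw_k=e_1$, then $|1-\lambda|\le\|w\|\,\|(P-\lambda)C\|$. Thus $\|(P-1)C\|\le(1+\beta(C))\|(P-\lambda)C\|$ for every $\lambda$. Now use Definition 1, (10), and (11) with $\lambda=1$. The other unseen block is symmetric.

**Lower bound.** Choose $P,Q$ that violate the inequality in Definition 1 with constant $\Gamma'$. After subtracting a common scalar, $PC\perp C$ and $\|PC\|>\Gamma'\|PC-CQ\|$. Let $h$ have isometric $F_a,G_a$, and put $t=\Gamma'\varepsilon/(2\|PC\|)$. Define $h'$ by changing the embeddings only in the second environment:

$$F'_2=F_2(I+tP),\qquad(G'_2)^*=(I+tQ)^{-1}G_2^*.$$

For small $t$, Assumption 3 holds with $\kappa=2$. We have $h'_{11}=h_{11}$ and

$$\|h'_{22}-h_{22}\|=t\|(PC-CQ)(I+tQ)^{-1}\|\le\varepsilon.$$

The blocks $h_{21}$ and $h'_{21}$ have norm at least $\|C\|$, and the angle between them is $\arctan(t\|PC\|/\|C\|)$. Every line makes at least half this angle with one of them. For small $t$, one of the two errors is therefore at least $t\|PC\|/3=\Gamma'\varepsilon/6$. ∎

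### C.2 Proof of Theorem 4

Apply Theorem 2 with $M=\kappa^2$. Its event depends only on the core, which gives the asserted uniformity.

**Two features.** Apply part (II) to $C$ and to its transpose. Together with (10)–(12), it gives $\operatorname{err}(\tilde h_\omega,h_\omega)\lesssim\varepsilon^\theta$. With an intercept, it gives $\|\tilde h_\omega-h_\omega\|\lesssim\sqrt R\,\varepsilon^\theta$.

For the negative assertion, recall that $\Gamma(C)=\infty$ almost surely. In Theorem 3(II), the pair $(h_{11},h_{22})$ is an $\varepsilon$-accurate input for both ground truths, and $\Gamma'$ is arbitrary. This rules out $\theta=1$.

**Three or more features.** The operators $F_{i,2}F_{i,1}^+$ are feasible in (1) and have objective at most $(\kappa^N+1)\varepsilon$. Hence the computed operators satisfy

$$\Big\|\Big(\bigotimes_iS_i\Big)h_{\mathbf 1}-h_{\mathbf 2}\Big\|\lesssim\varepsilon.$$

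Let $\mathcal H_i=\ell^2\oplus(\operatorname{range}F_{i,2})^\perp$, and define

$$B_iu=\big(F_{i,2}^+u,\ (I-F_{i,2}F_{i,2}^+)u\big).$$

This is an isomorphism onto $\mathcal H_i$ with $\|B_i^{\pm1}\|_{\rm op}\le\sqrt\kappa$, and $B_iF_{i,2}$ is the inclusion. The operators $P_i=B_iS_iF_{i,1}$ have norm at most $\kappa^2$ and satisfy $\|(\bigotimes_iP_i)C-C\|\lesssim\varepsilon$. Theorem 2(I) gives

$$\|(P_i/\lambda_i-1)\times_iC\|\lesssim\varepsilon,\qquad|\lambda_i|\gtrsim1.$$

Fix $\omega$, and put $J=\{i:\omega_i=2\}$. Telescoping over $J$ gives

$$\Big\|\Big(\bigotimes_{i\in J}P_i/\lambda_i\Big)C-C\Big\|\lesssim\varepsilon.$$

Apply $B_i^{-1}$ along the modes in $J$ and $F_{i,1}$ along the others. Replacing $h_{\mathbf 1}$ by $\hat h_{\mathbf 1}$ adds an error of order $\varepsilon$, so

$$\Big\|\Big(\prod_{i\in J}\lambda_i\Big)^{-1}\tilde h_\omega-h_\omega\Big\|\lesssim\varepsilon.$$

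With an intercept, $P_ie_1=e_1$. The same telescoping, using the second assertion of Theorem 2(I), gives $\|\tilde h_\omega-h_\omega\|\lesssim\sqrt R\,\varepsilon$.

Finally, for every $N$, Assumption 1 gives

$$\mathcal R(\tilde h;\mathcal D_{\rm test})\le\kappa_{\rm tst}\sum_\omega\|\tilde h_\omega-h_\omega\|^2.$$

Inserting the blockwise bounds completes the proof. ∎
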